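# Pontryagin's Principle without Constraint Qualification for Parabolic Boundary Control Problems with Unilateral State Constraints.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study boundary control of semilinear parabolic equations on a connected domain, with unbounded controls and with data that are only locally Lipschitz in the state. If the state constraint is convex and unilateral, for instance $y\le\psi$, then the boundary control of every local solution satisfies Pontryagin's principle with cost multiplier equal to one. No stability, Slater or controllability condition is needed, provided the principle is read in an extended sense. Up to a time $\tau$ before which all feasible states coincide, it is a lexicographic rule. After $\tau$ it has the usual form, with a locally finite measure as multiplier. Examples show that both features are unavoidable and that the result fails for two-sided bounds. A second constraint of general type may be added; its multiplier and the cost multiplier are then not both zero. We also recover the theorem of Raymond and Zidani for Lipschitz data. Finally, for a unilateral constraint, a fixed initial state and uniformly bounded minimizing sequences, one strictly feasible control implies strong stability.

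**Keywords.** Optimal control, semilinear parabolic equations, state constraints, Pontryagin's minimum principle, normality, nondegeneracy, unbounded controls.

## 1 Introduction.

We consider the controlled system

$$\frac{\partial y}{\partial t}+Ay+f(x,t,y)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=w\ \text{ in }\Omega. \tag{1}$$

Here $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, $\Gamma=\partial\Omega$, and $A$ is elliptic. The controls are $v\in V_{ad}\subset L^\sigma(\Sigma)$ and $w\in W_{ad}\subset C(\overline\Omega)$. The set $V_{ad}$ need be neither convex nor bounded. We impose two state constraints:

$$\phi(y)\in\mathcal C, \tag{2}$$

$$y\in\mathcal K. \tag{3}$$

The first is the general constraint of Raymond and Zidani [18]: $\phi$ maps $C(\overline Q)$ into a space $C(\overline D)$, and $\mathcal C$ is closed and convex with nonempty interior. The second is *unilateral*, which means that $\mathcal K\subset C(\overline Q)$ is closed and convex and that

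$$\zeta\in\mathcal K,\quad y\in C(\overline Q),\quad y\le\zeta\quad\Longrightarrow\quad y\in\mathcal K. \tag{4}$$

The model is $y\le\psi$. Either constraint may be absent, that is, $\mathcal C$ or $\mathcal K$ may be the whole space. Problem $(P)$ consists in minimizing

$$J(y,v,w)=\int_QF(x,t,y)\,dx\,dt+\int_\Sigma G(s,t,y,v)\,ds\,dt+\int_\Omega L(x,y(T),w)\,dx$$

subject to (1), (2), (3) and $(v,w)\in V_{ad}\times W_{ad}$.

Pontryagin principles for state-constrained parabolic problems were proved by Hu and Yong [13] and Casas [4] for bounded controls, by Raymond and Zidani [18] for unbounded controls, and by Casas, Raymond and Zidani [6] for local solutions. In general the multiplier $\nu$ of the cost may vanish, and the principle may then say nothing. If no admissible control puts the state in the interior of the constraint set, *every* feasible control satisfies the principle with $\nu=0$ (Remark 5.1). This already happens when a prescribed initial state touches the obstacle $\psi$ at one point.

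The qualified form $\nu=1$ has been obtained under various additional hypotheses. Following Bonnans and Casas [2], the papers [4], [6], [18] assume strong stability of the optimal value. The authors of [18] point out that they have no criterion for this property. For elliptic equations, Sumin [20] deduces Lipschitz continuity of the value from normality, and normality from a Slater condition in the linear-convex case. Other hypotheses are linearized Slater conditions [17] and inward pointing conditions [11]. For ordinary differential equations, degeneracy at the initial time is usually removed by controllability or inward pointing assumptions [1], [10]. Christof and Vexler [8] avoid Slater points for a class of distributed control problems, under a compatibility assumption between the bound and the differential operator. Recent work on boundary control such as [5] takes the initial state strictly inside the bounds.

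We show that a unilateral constraint needs none of these hypotheses. Our results are the following.

- Let $\Omega$ be connected and fix the optimal initial state. Let $\tau$ be the last time up to which all states satisfying (3) coincide. After $\tau$, the minimum principle for $v$ holds with a locally finite multiplier for (3), and *this multiplier does not enter the nontriviality condition*. In particular $\nu=1$ when (2) is absent. Before $\tau$, the principle holds with $\nu=1$ and adjoint state $+\infty$, in a lexicographic sense (Theorem 2.1). For a class of linear-convex problems with an obstacle, these conditions are also sufficient (Proposition 2.1).
- Suppose that some admissible state, starting at or below the optimal initial state, is interior to $\mathcal K$. Then the multiplier is finite and the condition for $w$ holds too (Theorem 2.2). When (3) is absent this is Theorem 2.1 of [18], with Lipschitz instead of $C^1$ dependence on the state.
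- For unilateral constraints we give a verifiable criterion for strong stability (Theorem 2.3). It answers the question raised in [18] for this class.

To our knowledge, Theorem 2.1 is new even for the linear heat equation.

The proof rests on two observations. First, a variation that can only lower the state before a time $t_n>\tau$ cannot violate (3) there. The constraint therefore has to be dualized only on $[t_n,T]$. Second, nonnegative solutions of two linearized equations with different unbounded potentials are comparable up to a small additive constant. This turns information about feasible states of the nonlinear equation into bounds on the multipliers, locally uniformly as $t_n\downarrow\tau$.

Several ingredients come from earlier work. Diffuse perturbations go back to Li and Yao (see [15]), and we construct them as in [18]. Nonsmooth data are treated by mollification, as in Warga [21], and the result is expressed with Clarke's derivatives [9]. The argument for Lemma 3.2 is known in potential theory [12]. Positivity is used to exclude $\nu=0$ in Example 2.3 of [18], for one equation and an initial state strictly below the bound; that example is the closest antecedent of Theorem 2.2. Slater points for a nonlinear state map are also used in [16]. The separate treatment of $(0,\tau)$ is analogous to facial reduction in convex programming [3].

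Section 2 contains the statements and examples. Section 3 studies the state and adjoint equations. Section 4 derives a multiplier rule from diffuse perturbations, and Section 5 proves the main results.

## 2 Assumptions and Main results.

We keep the setting of [18]. The bounded open set $\Omega\subset\mathbb R^N$, $N\ge2$, is of class $C^{2,\beta}$. The operator $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ has symmetric, uniformly elliptic coefficients in $C^{1,\beta}(\overline\Omega)$. The exponents satisfy

$$q>N/2+1,\qquad \sigma>N+1,\qquad q\sigma+q>qN+2\sigma .$$

States are weak solutions in $W(0,T)\cap C(\overline Q)$, where $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$. For an interval $I$ we write $\overline Q_I=\overline\Omega\times I$ and $\Sigma_I=\Gamma\times I$. We set $\overline\Omega_t=\overline\Omega\times\{t\}$, and $\mathcal M(\cdot)$ denotes spaces of finite Radon measures.

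### 2.1 Assumptions.

For a function $u$ of one or two real variables, let $[u]_R$ be the sum of its supremum norm and its Lipschitz constant on $[-R,R]$, or on $[-R,R]^2$. We fix $C_0\le0$ and a nondecreasing function $\eta:\mathbb R^+\to\mathbb R^+$.

**(A1)** The functions $f$ and $F$ are measurable in $(x,t)$. For almost every $(x,t)$, the function $y\mapsto f(x,t,y)-C_0y$ is nondecreasing and, for all $R>0$,

$$[f(x,t,\cdot)]_R\le M_1(x,t)\eta(R),\qquad [F(x,t,\cdot)]_R\le M_2(x,t)\eta(R),$$

where $M_1\in L^q(Q)$ and $M_2\in L^1(Q)$.

**(A2)** The functions $g$ and $G$ are measurable in $(s,t)$ and continuous in $(y,v)$. For almost every $(s,t)$ and all $v\in K_V(s,t)$, the function $y\mapsto g(s,t,y,v)-C_0y$ is nondecreasing and, for all $R>0$,

$$[g(s,t,\cdot,v)]_R\le (M_3(s,t)+|v|)\eta(R),\qquad [G(s,t,\cdot,v)]_R\le (M_4(s,t)+|v|^\sigma)\eta(R),$$

where $M_3\in L^\sigma(\Sigma)$ and $M_4\in L^1(\Sigma)$.

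**(A3)** The function $L$ is measurable in $x$, and $[L(x,\cdot,\cdot)]_R\le M_5(x)\eta(R)$ with $M_5\in L^1(\Omega)$.

**(A4)** $V_{ad}=\{v\in L^\sigma(\Sigma)\mid v(s,t)\in K_V(s,t)\text{ a.e.}\}$, where $K_V$ is a measurable multimapping with nonempty closed values in $\mathbb R$. The set $W_{ad}$ is closed and convex.

**(A5)** $\overline D\subset\overline Q$ is compact and nonempty, $\phi:C(\overline Q)\to C(\overline D)$ is of class $C^1$, and $\mathcal C$ is closed and convex with nonempty interior.

**(A6)** $\mathcal K$ is nonempty, closed and convex, and satisfies (4).

Assumptions (A1)–(A7) of [18] imply our (A1)–(A5). Each admissible pair $(v,w)$ has a unique state $y_{vw}$ (Theorem 3.2). A *local solution* of $(P)$ is a feasible triple that is optimal among feasible triples whose controls are close to it in $L^\sigma(\Sigma)\times C(\overline\Omega)$.

**Example 2.1.** Assumption (A6) holds for $\mathcal K=\{y\le\psi\}$, where $\psi:\overline Q\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. This includes bounds imposed on any compact subset of $\overline Q$. It also holds for a consistent family of constraints $\int_\Omega j(x,t,y(x,t))\,dx\le c(t)$, with $j$ continuous, and convex and nondecreasing in $y$. Nonempty intersections of such sets are allowed. Lower bounds reduce to upper bounds by the change $y\mapsto-y$.

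### 2.2 Branching time and linearizations.

Let $(\bar y,\bar v,\bar w)$ be feasible. The *branching time* is

$$\tau=\max\{t\in[0,T]\mid y_{v\bar w}=\bar y\text{ on }\overline Q_{[0,t]}\text{ for every }v\in V_{ad}\text{ with }y_{v\bar w}\in\mathcal K\}.$$

It depends only on the equation, $V_{ad}$, $\mathcal K$ and $\bar w$.

Let $\partial$ denote Clarke's generalized Jacobian, the convex hull of the limits of derivatives at nearby points. A *linearization* at $(\bar y,\bar v,\bar w)$ is a family $(a,b,\ell)$ of measurable functions, with $\ell=(\ell_Q,\ell_\Sigma,\ell_T,\ell_0)$, such that almost everywhere

$$(a,\ell_Q)\in\partial_y(f,F)(\cdot,\bar y),\qquad (b,\ell_\Sigma)\in\partial_y(g,G)(\cdot,\bar y,\bar v),\qquad (\ell_T,\ell_0)\in\partial_{(y,w)}L(\cdot,\bar y(T),\bar w). \tag{5}$$

We denote the set of linearizations by $\mathcal A$. For $C^1$ data its only element consists of the ordinary derivatives. We identify $\ell$ with the measure on $\overline Q$ given by

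$$\langle\ell,z\rangle=\int_Q\ell_Qz+\int_\Sigma\ell_\Sigma z+\int_\Omega\ell_Tz(T)+\int_\Omega\ell_0z(0).$$

### 2.3 Statement of the main results.

The boundary Hamiltonian is $H_\Sigma(s,t,y,v,p,\nu)=\nu G(s,t,y,v)-p\,g(s,t,y,v)$. To multipliers $\nu$, $\mu$, $\lambda$ of the cost, of (2) and of (3) we associate the measure

$$m=\nu\ell+\phi'(\bar y)^*\mu+\lambda$$

and the adjoint equation

$$-\frac{\partial p}{\partial t}+Ap+ap=m|_Q,\qquad \frac{\partial p}{\partial n_A}+bp=m|_\Sigma,\qquad p(T)=m|_{\overline\Omega_T}. \tag{6}$$

Its meaning is given in Section 3.3.

**Theorem 2.1.** *Assume (A1)–(A6) and let $\Omega$ be connected. Let $(\bar y,\bar v,\bar w)$ be a local solution of $(P)$, with branching time $\tau$.*

*(i) For almost every $(s,t)\in\Sigma_{(0,\tau)}$, the value $\bar v(s,t)$ maximizes $g(s,t,\bar y(s,t),\cdot)$ over $K_V(s,t)$, and minimizes $G(s,t,\bar y(s,t),\cdot)$ among the maximizers.*

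*(ii) If $\tau<T$, there exist $(a,b,\ell)\in\mathcal A$, $\nu\in\mathbb R$, $\mu\in\mathcal M(\overline D)$ and a nonnegative Borel measure $\lambda$ on $\overline Q_{(\tau,T]}$, finite on $\overline Q_{[t',T]}$ for every $t'>\tau$, such that*

$$\nu\ge0,\qquad(\nu,\mu)\ne0,\qquad\langle\mu,z-\phi(\bar y)\rangle\le0\quad\text{for all }z\in\mathcal C, \tag{7}$$

$$\int(\zeta-\bar y)\,d\lambda\le0\quad\text{for all }\zeta\in\mathcal K\text{ with }\zeta\ge\bar y\text{ on }\overline Q_{[0,t']}\text{ for some }t'>\tau, \tag{8}$$

*and such that the solution $p$ of (6) on $(\tau,T)$ satisfies*

$$H_\Sigma(s,t,\bar y(s,t),\bar v(s,t),p(s,t),\nu)=\min_{u\in K_V(s,t)}H_\Sigma(s,t,\bar y(s,t),u,p(s,t),\nu) \tag{9}$$

*almost everywhere on $\Sigma_{(\tau,T)}$. If (2) is absent, then $\mu=0$ and we may take $\nu=1$.*

Part (i) is the lexicographic reading of (9) for $\nu=1$ and $p=+\infty$. It shows that $\tau=0$ whenever $g(s,t,\bar y,\cdot)$ has no maximum on $K_V(s,t)$ almost everywhere, as often happens with unbounded controls. For $\mathcal K=\{y\le\psi\}$, condition (8) says exactly that $\lambda$ is carried by $\{\bar y=\psi\}$; to see this, add small bumps to $\bar y$ in the open set $\{\bar y<\psi\}$.

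Theorem 2.1 gives no condition for $\bar w$. To obtain one, and a finite multiplier, we use a Slater condition that involves neither a linearization nor the constraint (2).

**Theorem 2.2.** *Assume (A1)–(A6) and let $(\bar y,\bar v,\bar w)$ be a local solution of $(P)$. Suppose that $y_{\hat v\hat w}\in\operatorname{int}\mathcal K$ for some $(\hat v,\hat w)\in V_{ad}\times W_{ad}$ with $\hat w\le\bar w$. Then there exist $(a,b,\ell)\in\mathcal A$, a pair $(\nu,\mu)$ satisfying (7), and a nonnegative $\lambda\in\mathcal M(\overline Q)$ such that (9) holds almost everywhere on $\Sigma$ and*

$$\langle\lambda,\zeta-\bar y\rangle\le0\ \text{ for all }\zeta\in\mathcal K,\qquad\langle p(0)+m|_{\overline\Omega_0},w-\bar w\rangle\ge0\ \text{ for all }w\in W_{ad}. \tag{10}$$

*We may take $\nu=1$ if (2) is absent or, more generally, if there is $r>0$ such that*

$$J(y_{vw},v,w)+r\operatorname{dist}(\phi(y_{vw}),\mathcal C)\ge J(\bar y,\bar v,\bar w) \tag{11}$$

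*for all admissible $(v,w)$ near $(\bar v,\bar w)$ with $y_{vw}\in\mathcal K$.*

If (3) is absent, the Slater condition is void and $\lambda=0$. Strong stability implies (11) at a global solution. Hence Theorem 2.2 contains both assertions of [18, Theorem 2.1].

Suppose now that (2) is absent, and let $(P_\gamma)$ be the problem obtained by replacing (3) with $\operatorname{dist}(y,\mathcal K)\le\gamma$. Problem $(P)$ is *strongly stable on the right* if $\inf(P)\le\inf(P_\gamma)+r\gamma$ for some $r$ and all small $\gamma>0$.

**Theorem 2.3.** *Assume (A1)–(A6), with (2) absent. Suppose that:*

*(a) $W_{ad}$ is stable under pointwise minimum (for instance, it is a singleton or an order interval);*

*(b) some admissible pair has its state in $\operatorname{int}\mathcal K$;*

*(c) there is $R$ such that, for all small $\gamma>0$, problem $(P_\gamma)$ has a minimizing sequence with $\|v\|_\sigma+\|w\|_\infty\le R$.*

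*Then $(P)$ is strongly stable on the right.*

Given (b), condition (c) holds if $W_{ad}$ and $V_{ad}$ are bounded. It also holds if $W_{ad}$ is bounded, $F,L\ge0$ and $G\ge c|v|^\sigma$ with $c>0$.

The extended form of the principle loses no information in the following convex case.

**Proposition 2.1.** *Assume (A1)–(A6), with $\Omega$ connected, (2) absent, $W_{ad}=\{\bar w\}$ and $\mathcal K=\{y\le\psi\}$. Let $f=a(x,t)y+f_0(x,t)$, $g=b(s,t)y+g_0(s,t,v)$, $G=G_1(s,t,y)+G_2(s,t,v)$ and $L=L(x,y)$, with $F$, $G_1$, $L$ convex in $y$. Then a feasible triple is a global solution if and only if it satisfies the conclusions of Theorem 2.1 with $\nu=1$.*

The next two examples show that Theorem 2.1 is sharp. In both, $\Omega$ is a ball, $A=-\Delta$ and $W_{ad}=\{0\}$.

**Example 2.2 (infinite multipliers occur).** Let $T=1$, $f=0$, $g=-v^2$, $K_V=[0,1]$ and $J=-\int_\Sigma v$. Fix $t_0\in[0,1)$. Let $\bar y$ be the state of $\bar v=((t-t_0)^+)^2$, and impose $y\le\bar y$.

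Integrating the state equation over $\Omega$, we see that every feasible $v$ satisfies

$$\int_{\Sigma_{(0,t)}}v^2\le\int_{\Sigma_{(0,t)}}\bar v^2\qquad\text{for all }t.$$

Thus $v=0$ before $t_0$. Since $v\equiv0$ is feasible, $\tau=t_0$. The function $P=1/(2\bar v)$ is positive and decreasing on $(t_0,1)$, so the layer cake formula gives $\int Pv^2\le\int P\bar v^2<\infty$ over $\Sigma_{(t_0,1)}$. As $v-\bar v\le P(v^2-\bar v^2)$ there, $\bar v$ is optimal.

For $\nu=1$ the Hamiltonian is $-v+pv^2$. Before $t_0$, no real $p$ makes $\bar v=0$ a minimizer. After $t_0$, condition (9) forces $p=\frac12(t-t_0)^{-2}$ on the boundary. This function is not integrable, so $\lambda$ has infinite mass by Theorem 3.3.

**Example 2.3 (two-sided bounds can force $\nu=0$ despite a Slater point).** Let $T=2$ and let $B\subset\Omega$ be a closed ball. The Neumann heat kernel $\mathcal N(t,x,s)$ is continuous and positive for $t>0$, and tends to $0$ uniformly on $B\times\Gamma$ as $t\to0$ (see [14]). Hence there are $c>0$ and disjoint intervals $I_-=(0,\frac12)$, $I_+=(1-\delta,1)$ such that, on $B\times\Gamma$,

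$$\mathcal N(1-t,\cdot)>c\ \text{ for }t\in I_-,\qquad \mathcal N(1-t,\cdot)<c\ \text{ for }t\in I_+.$$

Put $\epsilon=\chi_{I_+}-\chi_{I_-}$ and $g=-\epsilon(t)v^2$. Let $K_V=[0,1]$ for $t\in I_\pm$ and $K_V=\{0\}$ otherwise. Write $u_v$ for the state when $f=0$. For $x\in B$ and $v\ne0$,

$$c\int_\Omega u_v(\cdot,2)-u_v(x,1)=\int_{\Sigma_{(0,1)}}\big(c-\mathcal N(1-t,x,s)\big)\,\epsilon\,v^2>0. \tag{12}$$

Let $u^\pm$ be the solutions with boundary fluxes $\chi_{I_\pm}$. They are positive at time $1$, and their ratio at that time is not constant on $B$. Otherwise, analyticity in $x$ would give a nonzero $v$ with $u_v(\cdot,1)=0$, hence $u_v(\cdot,2)=0$, contrary to (12). We can therefore choose $\hat v$, constant on each of $\Sigma_{I_\pm}$, such that $u_{\hat v}(\cdot,1)$ is positive at some $x_1\in B$ and negative at another point.

Take $d>0$ such that $U=\{u_{\hat v}<-2d\}\cap(\Omega\times(1,2))$ is nonempty. Let $\varsigma$ be smooth, with $0\le\varsigma\le1$, equal to $0$ on $[-d,\infty)$ and to $1$ on $(-\infty,-2d]$. We now set $f=M\chi_{(1,2)}(t)\varsigma(y)$ and impose

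$$y(x_1,1)\ge0,\qquad y(\cdot,2)\le0 .$$

The state $\hat y$ of $\hat v$ equals $u_{\hat v}$ up to time $1$, and $\hat y\le u_{\hat v}$ afterwards. Thus $f(\cdot,\hat y)\ge M\chi_U$, and $\hat y(\cdot,2)<0$ on $\overline\Omega$ if $M$ is large. So $\hat y$ satisfies both constraints strictly.

If $\int_\Sigma v^2$ is small, then $|u_v|\le d$ and the state is $u_v$. By (12), such a $v$ is feasible only if $v=0$. Consequently $\bar v=0$ is the unique solution for $J=\int_\Sigma(M'v^2-v)$ when $M'$ is large. But $0$ minimizes $\nu(M'v^2-v)+p\epsilon v^2$ on $[0,1]$ only if $\nu=0$.

## 3 State equation and Adjoint equation.

### 3.1 Linear equations.

A pair $(a,b)\in L^q(Q)\times L^\sigma(\Sigma)$ with $a\ge C_0$ and $b\ge C_0$ is called a *pair of potentials*. Consider

$$\frac{\partial z}{\partial t}+Az+az=\varphi\ \text{ in }Q,\qquad\frac{\partial z}{\partial n_A}+bz=h\ \text{ on }\Sigma,\qquad z(0)=w. \tag{13}$$

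We use the following known facts. Part (i) is in [19, Section 3], part (ii) is the weak maximum principle, and part (iii) is in [18, proof of Theorem 4.1].

**Theorem 3.1.** *Let $(a,b)$ be a pair of potentials and let $(h,w,\varphi)\in L^\sigma(\Sigma)\times C(\overline\Omega)\times L^q(Q)$.*

*(i) Equation (13) has a unique weak solution $z=S_{a,b}(h,w,\varphi)$ in $W(0,T)\cap C(\overline Q)$. It satisfies $\|z\|_\infty\le C_1(\|h\|_\sigma+\|w\|_\infty+\|\varphi\|_q)$, with $C_1$ independent of $(a,b)$.*

*(ii) If $w\ge0$, and if $h\ge0$ and $\varphi\ge0$ for $t<t'$, then $z\ge0$ on $\overline Q_{[0,t']}$.*

*(iii) The operator $(h,\varphi)\mapsto S_{0,0}(h,0,\varphi)$ is compact with values in $C(\overline Q)$.*

We omit trailing zero arguments and write $S_{a,b}(h,w)$ or $S_{a,b}(h)$. By (ii), $S_{a,b}(h)$ vanishes on $\overline Q_{[0,t']}$ if $h$ vanishes on $\Sigma_{(0,t')}$.

**Lemma 3.1.** *Let pairs of potentials $(a_n,b_n)$ converge weakly to $(a,b)$, and let $h_n\rightharpoonup h$ in $L^\sigma(\Sigma)$. Then $S_{a_n,b_n}(h_n,w)\to S_{a,b}(h,w)$ in $C(\overline Q)$.*

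*Proof.* The functions $z_n=S_{a_n,b_n}(h_n,w)$ are uniformly bounded, and $z_n=S_{0,0}(h_n-b_nz_n,w,-a_nz_n)$. By Theorem 3.1(iii) they form a relatively compact set in $C(\overline Q)$. Any cluster point satisfies $z=S_{0,0}(h-bz,w,-az)$, so it equals $S_{a,b}(h,w)$. $\square$

**Lemma 3.2.** *For all $R,\varepsilon>0$ there is $\kappa\ge1$ with the following property. Let $(a,b)$ and $(\hat a,\hat b)$ be pairs of potentials with $\|a\|_q+\|b\|_\sigma\le R$. Let $h\ge0$ and $w\ge0$ satisfy $\|h\|_\sigma+\|w\|_\infty\le R$. Then*

$$S_{\hat a,\hat b}(h,w)\le\varepsilon+\kappa\,S_{a,b}(h,w)\qquad\text{on }\overline Q. \tag{14}$$

*Proof.* Put $\tilde a=a-C_0$ and $\tilde b=b-C_0$. For $r\ge0$, let $S^r$ be the solution operator with potentials $(C_0+r\tilde a,C_0+r\tilde b)$, and let $z_r=S^r(h,w)$. The left side $\hat z$ of (14) is nonnegative, so

$$z_0-\hat z=S^0\big((\hat b-C_0)\hat z,\,0,\,(\hat a-C_0)\hat z\big)\ge0 .$$

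It therefore suffices to prove $z_0\le\varepsilon+\kappa z_1$.

The operators $B_rz=S^r(\tilde bz,0,\tilde az)$ are positive on $C(\overline Q)$. Their norms are bounded by a constant $c=c(R)$ independent of $r$. For $r,r'\ge0$ we have $z_{r'}=z_r+(r-r')B_rz_{r'}$, whence

$$z_{r'}=\sum_{j\ge0}(r-r')^jB_r^jz_r\qquad\text{if }c\,|r-r'|<1 .$$

Thus, for fixed $(x,t)$, the function $r\mapsto z_r(x,t)$ is completely monotone on $[0,\infty)$. By Bernstein's theorem [22] it equals $\int\exp(-r\rho)\,d\pi(\rho)$ for a nonnegative measure $\pi$ on $[0,\infty)$. The mass of $\pi$ is $z_0(x,t)$, and its first moment is $B_0z_0(x,t)\le cC_1R$. If $z_0(x,t)>\varepsilon$, Jensen's inequality gives

$$z_1(x,t)\ge z_0(x,t)\exp(-cC_1R/\varepsilon).$$

We take $\kappa=\exp(cC_1R/\varepsilon)$. $\square$

**Lemma 3.3.** *Let $\Omega$ be connected, and let $h\in L^\sigma(\Sigma)$ be nonnegative and not almost everywhere zero on $\Sigma_{(0,t')}$. For every $R$ there is $c>0$ such that $S_{a,b}(h)\ge c$ on $\overline Q_{[t',T]}$ for all pairs of potentials with $\|a\|_q+\|b\|_\sigma\le R$.*

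*Proof.* Let $z=S_{0,0}(h)\ge0$. For some $t''<t'$ we have $\int_\Omega z(t'')=\int_{\Sigma_{(0,t'')}}h>0$. After $t''$, the function $z$ dominates the solution of the homogeneous Neumann problem starting from $z(t'')$. That solution is positive on $\overline Q_{(t'',T]}$, by the strong maximum principle and Hopf's lemma. Hence $z\ge2\varepsilon$ on $\overline Q_{[t',T]}$ for some $\varepsilon>0$. Apply Lemma 3.2 with $(\hat a,\hat b)=(0,0)$. $\square$

### 3.2 The state equation.

**Theorem 3.2.** *For $i=1,2$, let $f_i$ satisfy the conditions on $f$ in (A1), and let $w_i\in C(\overline\Omega)$. Let $g_i(s,t,y)$ be a Carathéodory function such that $g_i-C_0y$ is nondecreasing in $y$ and $[g_i(s,t,\cdot)]_R\le M(s,t)\eta(R)$ for some $M\in L^\sigma(\Sigma)$. Then (1) with data $(f_i,g_i,w_i)$ has a unique solution $y_i$, and*

$$\|y_i\|_\infty\le C_1\big(\|g_i(\cdot,0)\|_\sigma+\|w_i\|_\infty+\|f_i(\cdot,0)\|_q\big).$$

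*Moreover*

$$y_2-y_1=S_{a,b}\big(g_1(\cdot,y_1)-g_2(\cdot,y_1),\ w_2-w_1,\ f_1(\cdot,y_1)-f_2(\cdot,y_1)\big), \tag{15}$$

*where the potentials $a$ and $b$ are the difference quotients of $f_2$ and $g_2$ between $y_1$ and $y_2$ (and zero where $y_1=y_2$).*

*Proof.* Subtracting the equations gives (15), and hence uniqueness. For existence we drop the index. Let $R$ be the asserted bound, and let $T_R$ be the truncation at $\pm R$. The map

$$z\mapsto S_{0,0}\big(-g(\cdot,T_Rz),\,w,\,-f(\cdot,T_Rz)\big)$$

is continuous on $C(\overline Q)$ and has relatively compact range. By Schauder's theorem it has a fixed point $y$. Then $y=S_{a,b}(-g(\cdot,0),w,-f(\cdot,0))$, where $a=(f(\cdot,T_Ry)-f(\cdot,0))/y$ and $b$ is defined likewise. These are potentials because $C_0\le0$. So $\|y\|_\infty\le R$, and $y$ solves (1). $\square$

By (15) and dominated convergence, $(v,w)\mapsto y_{vw}$ is continuous from $V_{ad}\times W_{ad}$ into $C(\overline Q)$.

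### 3.3 Adjoint equation.

We quote the following result of Raymond [17], in the form given in [18, Theorem 3.2].

**Theorem 3.3.** *Let $(a,b)$ be a pair of potentials and let $m\in\mathcal M(\overline Q)$. Equation (6) has a unique weak solution $p\in L^1(0,T;W^{1,1}(\Omega))$. It belongs to $L^{q'}(Q)$, and its trace belongs to $L^{\sigma'}(\Sigma)$. There is $p(0)\in\mathcal M(\overline\Omega)$ such that, for all $(h,w,\varphi)$,*

$$\langle m,S_{a,b}(h,w,\varphi)\rangle=\int_\Sigma ph+\int_Qp\varphi+\langle p(0)+m|_{\overline\Omega_0},w\rangle. \tag{16}$$

By (16) and Theorem 3.1(ii), the values of $p$ for $t>t'$ depend only on the restriction of $m$ to $\overline Q_{(t',T]}$. Now let $m$ be only locally finite on $\overline Q_{(\tau,T]}$. The *solution of (6) on $(\tau,T)$* is the function that, for every $t'>\tau$, agrees for $t>t'$ with the solution associated with $m|_{\overline Q_{(t',T]}}$.

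## 4 Diffuse perturbations and a multiplier rule.

Let $(v_i,w_i)\in V_{ad}\times W_{ad}$ for $0\le i\le k$. For $\theta\in\mathbb R^k_+$ with $\theta_0:=1-\sum_{i\ge1}\theta_i\ge0$, set

$$g_\theta(\cdot,y)=\sum_{i=0}^k\theta_ig(\cdot,y,v_i),\qquad G_\theta(\cdot,y)=\sum_{i=0}^k\theta_iG(\cdot,y,v_i),\qquad w_\theta=\sum_{i=0}^k\theta_iw_i .$$

Let $y_\theta$ solve (1) with data $(f,g_\theta,w_\theta)$. Let $J_\theta$ be the cost of $(y_\theta,w_\theta)$ computed with $G_\theta$ in place of $G$. By (15), both are Lipschitz in $\theta$.

**Lemma 4.1.** *For every such $\theta$ there are measurable partitions $(E^n_i)_{0\le i\le k}$ of $\Sigma$ such that the controls $v^n=\sum_i\chi_{E_i^n}v_i$ and the states $y^n=y_{v^nw_\theta}$ satisfy*

$$y^n\to y_\theta\ \text{ in }C(\overline Q),\qquad J(y^n,v^n,w_\theta)\to J_\theta,\qquad\|v^n-v_0\|_\sigma^\sigma\to\sum_i\theta_i\|v_i-v_0\|^\sigma_\sigma .$$

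*Proof.* Let $(\varphi_j)$ be dense in $L^1(\Sigma)$. Repeated use of Lyapunov's convexity theorem gives partitions with $\int_{E_i^n}\varphi_j=\theta_i\int_\Sigma\varphi_j$ for $j\le n$. Then $\chi_{E^n_i}\to\theta_i$ weakly star in $L^\infty(\Sigma)$, which gives the third limit. By (15),

$$y^n-y_\theta=S_{a_n,b_n}\Big(\sum_i(\theta_i-\chi_{E_i^n})\,g(\cdot,y_\theta,v_i)\Big).$$

The potentials are bounded in $L^q\times L^\sigma$ because $|v^n|\le\max_i|v_i|$. Lemma 3.1, applied along subsequences, gives the first limit. Finally, $J(y^n,v^n,w_\theta)=J(y_\theta,v^n,w_\theta)+O(\|y^n-y_\theta\|_\infty)$, and the first term on the right tends to $J_\theta$. $\square$

Fix an admissible pair $(\bar v,\bar w)$ with state $\bar y$ and cost $\bar J$. For $v\in V_{ad}$ we write

$$h_v=g(\cdot,\bar y,v)-g(\cdot,\bar y,\bar v),\qquad \Delta G(v)=\int_\Sigma\big(G(\cdot,\bar y,v)-G(\cdot,\bar y,\bar v)\big).$$

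We also set $X=\mathbb R\times C(\overline D)\times C(\overline Q)$ and

$$e(v,w)=\big(J(y_{vw},v,w),\,\phi(y_{vw}),\,y_{vw}\big),\qquad\bar e=e(\bar v,\bar w).$$

A set $\mathcal V\subset V_{ad}$ is *decomposable* if $\chi_Ev+(1-\chi_E)v'\in\mathcal V$ for all $v,v'\in\mathcal V$ and all measurable $E$.

**Theorem 4.1.** *Let $\mathcal V\subset V_{ad}$ be decomposable and $\mathcal W\subset W_{ad}$ convex, with $(\bar v,\bar w)\in\mathcal V\times\mathcal W$. Let $\mathcal B\subset X$ be open and convex, with $\bar e\in\overline{\mathcal B}$. Suppose that $e(v,w)\notin\mathcal B$ for all $(v,w)\in\mathcal V\times\mathcal W$ near $(\bar v,\bar w)$. Then there exist $(a,b,\ell)\in\mathcal A$ and a nonzero $\omega=(\nu,\mu,\lambda)\in X^*$ such that $\langle\omega,e-\bar e\rangle\le0$ for all $e\in\overline{\mathcal B}$, and*

$$\big\langle\nu\ell+\phi'(\bar y)^*\mu+\lambda,\ S_{a,b}(h_v,\bar w-w)\big\rangle\le\nu\,\Delta G(v)\qquad\text{for all }(v,w)\in\mathcal V\times\mathcal W. \tag{17}$$

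*Proof.* **Step 1. Reduction to finitely many controls.** Let $\Phi+1$ be the Minkowski gauge of $\mathcal B$ centered at one of its points. Then $\Phi$ is convex and Lipschitz, $\mathcal B=\{\Phi<0\}$ and $\Phi(\bar e)=0$. Every $\omega\in\partial\Phi(\bar e)$ is therefore nonzero and normal to $\overline{\mathcal B}$ at $\bar e$.

The set $\mathcal A$ is convex and closed in the product of $L^q(Q)$, $L^\sigma(\Sigma)$ and four $L^1$ spaces. Its elements are dominated by fixed functions of these spaces. So it is weakly compact, and metrizable by separability. The set $\partial\Phi(\bar e)$ is weakly star compact and metrizable.

By Lemma 3.1, for each $(v,w)$ inequality (17) defines a closed subset of $\mathcal A\times\partial\Phi(\bar e)$. By the finite intersection property, it suffices to prove (17) for finitely many pairs $(v_i,w_i)$, $1\le i\le k$.

Take $(v_0,w_0)=(\bar v,\bar w)$ and $e_\theta=(J_\theta,\phi(y_\theta),y_\theta)$. The controls of Lemma 4.1 lie in $\mathcal V\times\mathcal W$, and $\mathcal B$ is open. Hence there is $\rho\in(0,1)$ such that

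$$\Phi(e_\theta)\ge0\qquad\text{on }\Theta=\Big\{\theta\in\mathbb R^k_+\ \Big|\ \sum_{i\ge1}\theta_i\le\rho\Big\}.$$

**Step 2. Regularized problems.** For $0<\varepsilon<1$, mollify $f,F,g,G$ in $y$ with one and the same nonnegative kernel supported in $[-\varepsilon,\varepsilon]$. Mollify $L$ in $(y,w)$ similarly. The mollified data satisfy the same monotonicity conditions and bounds, with $\eta(R+1)$ in place of $\eta(R)$. We mark the corresponding objects with $\varepsilon$. By (15), $e^\varepsilon_\theta\to e_\theta$ uniformly on $\Theta$.

Let $\theta^\varepsilon$ minimize $\Phi(e^\varepsilon_\theta)+|\theta|^2$ on $\Theta$. Comparison with $\theta=0$ shows that $\theta^\varepsilon\to0$. Hence $y^\varepsilon:=y^\varepsilon_{\theta^\varepsilon}\to\bar y$ and $e^\varepsilon:=e^\varepsilon_{\theta^\varepsilon}\to\bar e$.

Let $(a^\varepsilon,\ell_Q^\varepsilon)$ and $(b^\varepsilon,\ell^\varepsilon_\Sigma)$ be the $y$-derivatives of $(f^\varepsilon,F^\varepsilon)$ and $(g^\varepsilon_{\theta^\varepsilon},G^\varepsilon_{\theta^\varepsilon})$ at $y^\varepsilon$. Let $(\ell_T^\varepsilon,\ell_0^\varepsilon)$ be the gradient of $L^\varepsilon$ at $(y^\varepsilon(T),w_{\theta^\varepsilon})$. Set

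$$z_i^\varepsilon=S_{a^\varepsilon,b^\varepsilon}\big(g^\varepsilon(\cdot,y^\varepsilon,\bar v)-g^\varepsilon(\cdot,y^\varepsilon,v_i),\ w_i-\bar w\big).$$

Given $d\in\mathbb R^k_+$, apply (15) to the states with parameters $\theta^\varepsilon$ and $\theta^\varepsilon+rd$. The potentials may be taken as the mean values of the $y$-derivatives along the segment joining the two states. By dominated convergence they tend to $(a^\varepsilon,b^\varepsilon)$ as $r\downarrow0$. By Lemma 3.1, the derivative of the state in the direction $d$ is $\sum_id_iz_i^\varepsilon$. The derivative of $e^\varepsilon_\theta$ is then $\sum_id_i\dot e_i^\varepsilon$, where

$$\dot e_i^\varepsilon=\Big(\langle\ell^\varepsilon,z_i^\varepsilon\rangle+\int_\Sigma\big(G^\varepsilon(\cdot,y^\varepsilon,v_i)-G^\varepsilon(\cdot,y^\varepsilon,\bar v)\big),\ \ \phi'(y^\varepsilon)z_i^\varepsilon,\ \ z_i^\varepsilon\Big).$$

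For small $\varepsilon$, every $d\in\mathbb R_+^k$ is a feasible direction at $\theta^\varepsilon$. Therefore

$$\max_{\omega\in\partial\Phi(e^\varepsilon)}\ \sum_id_i\big(\langle\omega,\dot e_i^\varepsilon\rangle+2\theta_i^\varepsilon\big)\ge0 .$$

The minimax theorem, with $d$ in the unit simplex, yields $\omega^\varepsilon\in\partial\Phi(e^\varepsilon)$ such that

$$\langle\omega^\varepsilon,\dot e^\varepsilon_i\rangle\ge-2\theta_i^\varepsilon\qquad(1\le i\le k). \tag{18}$$

**Step 3. Passage to the limit.** Along a sequence $\varepsilon\to0$, the $\omega^\varepsilon$ converge weakly star to some $\omega\in\partial\Phi(\bar e)$. The family $(a^\varepsilon,b^\varepsilon,\ell^\varepsilon)$ is dominated, so we may assume that it converges weakly to some $(a,b,\ell)$.

The vector $(a^\varepsilon,\ell_Q^\varepsilon)(x,t)$ is an average of derivatives of $(f,F)(x,t,\cdot)$ at points within $\varepsilon+\|y^\varepsilon-\bar y\|_\infty$ of $\bar y(x,t)$. Its distance to the compact convex set $\partial_y(f,F)(x,t,\bar y(x,t))$ thus tends to zero almost everywhere. Mazur's lemma gives the first inclusion in (5). The other two follow in the same way; on $\Sigma$ we also use $\theta^\varepsilon\to0$. Hence $(a,b,\ell)\in\mathcal A$.

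By Lemma 3.1, $z_i^\varepsilon\to-S_{a,b}(h_{v_i},\bar w-w_i)$ uniformly. The limit of (18) is (17) for $(v_i,w_i)$. $\square$

Pointwise conditions will be deduced from the next lemma.

**Lemma 4.2.** *Let $Z\subset\Sigma\times\mathbb R$ be measurable for the product of the Lebesgue and Borel $\sigma$-algebras. Suppose that the set of $(s,t)$ such that $(s,t,u)\in Z$ for some $u\in K_V(s,t)$ is not negligible. Then there exist $v\in V_{ad}$, arbitrarily close to $\bar v$ in $L^\sigma(\Sigma)$, and a set $E$ of positive measure such that $v=\bar v$ outside $E$ and $(s,t,v(s,t))\in Z$ on $E$.*

*Proof.* By the measurable projection and selection theorems [7, Chapter III], the set in question is measurable and carries a measurable selection $u$. Take $v=u$ on a subset $E$ of small positive measure on which $u$ and $\bar v$ are bounded, and $v=\bar v$ elsewhere. $\square$

## 5 Proof of Pontryagin's principle.

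For $v\in V_{ad}$, let $v^\downarrow\in V_{ad}$ equal $v$ where $h_v>0$ and $\bar v$ elsewhere. Then $h_{v^\downarrow}=h_v^+$. By (15), for each admissible $(v,w)$ there is a pair of potentials $(\hat a,\hat b)$ such that

$$\bar y-y_{vw}=S_{\hat a,\hat b}(h_v,\bar w-w). \tag{19}$$

### 5.1 Proof of Theorem 2.1.

The initial state is $\bar w$ throughout, and we write $y_v=y_{v\bar w}$.

**Step 1. The interval $(0,\tau)$.** Suppose that $\bar v$ fails to maximize $g(\cdot,\bar y,\cdot)$ on a nonnegligible part of $\Sigma_{(0,\tau)}$. Lemma 4.2 gives $v$ such that $h_v\ge0$ and $h_v\not\equiv0$ on $\Sigma_{(0,\tau)}$. By (19), $y_v\le\bar y$, so $y_v\in\mathcal K$. By Lemma 3.3, $y_v(\tau)<\bar y(\tau)$. This contradicts the definition of $\tau$.

If the second assertion of (i) failed, Lemma 4.2 would give $v$ arbitrarily close to $\bar v$ with $h_v=0$ and $\Delta G(v)<0$. Then $y_v=\bar y$, so $v$ would be feasible with a smaller cost. This proves (i).

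From now on $\tau<T$. We fix a sequence $t_n\downarrow\tau$ in $(\tau,T)$.

**Step 2. Multipliers supported in $[t_n,T]$.** Define

$$\mathcal V_n=\{v\in V_{ad}\mid h_v\ge0\text{ a.e. on }\Sigma_{(0,t_n)}\},\qquad\mathcal K_n=\{\zeta\in\mathcal K\mid\zeta\ge\bar y\text{ on }\overline Q_{[0,t_n]}\},$$

$$\mathcal O_n=\{y\in C(\overline Q)\mid y<\zeta\text{ on }\overline Q_{[t_n,T]}\text{ for some }\zeta\in\mathcal K_n\}.$$

The set $\mathcal V_n$ is decomposable and contains $\bar v$. The set $\mathcal O_n$ is open and convex. Its closure contains $\mathcal K_n$, as well as every $\bar y-z$ with $z\ge0$ on $\overline Q_{[t_n,T]}$.

Let $v\in\mathcal V_n$. By (19) and Theorem 3.1(ii), $y_v\le\bar y$ on $\overline Q_{[0,t_n]}$. If in addition $y_v\in\mathcal O_n$, then $y_v\le\zeta$ on all of $\overline Q$ for some $\zeta\in\mathcal K_n$, and so $y_v\in\mathcal K$. By local optimality, Theorem 4.1 therefore applies with

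$$\mathcal V=\mathcal V_n,\qquad\mathcal W=\{\bar w\},\qquad\mathcal B=(-\infty,\bar J)\times\operatorname{int}\mathcal C\times\mathcal O_n .$$

It yields $(a_n,b_n,\ell_n)\in\mathcal A$ and $(\nu_n,\mu_n,\lambda_n)\ne0$. Normality to $\overline{\mathcal B}$ shows that $\nu_n\ge0$, that $\mu_n$ is normal to $\mathcal C$ at $\phi(\bar y)$, and that

$$\lambda_n\ge0,\qquad\operatorname{supp}\lambda_n\subset\overline Q_{[t_n,T]},\qquad\langle\lambda_n,\zeta-\bar y\rangle\le0\ \text{ for all }\zeta\in\mathcal K_n. \tag{20}$$

With $S_n=S_{a_n,b_n}$, inequality (17) reads

$$\langle\nu_n\ell_n+\phi'(\bar y)^*\mu_n+\lambda_n,\,S_n(h_v)\rangle\le\nu_n\Delta G(v)\qquad\text{for all }v\in\mathcal V_n. \tag{21}$$

Put $r_n=\nu_n+\|\mu_n\|$. For every $v\in V_{ad}$, the control $v^\downarrow$ belongs to all the sets $\mathcal V_n$. Since $\mathcal A$ is bounded, (21) gives

$$\langle\lambda_n,S_n(h_v^+)\rangle\le C_v\,r_n, \tag{22}$$

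with $C_v$ independent of $n$.

**Step 3. A local bound for $\lambda_n$.** We claim that for every $t'\in(\tau,T)$ there is $C(t')$ such that

$$\lambda_n(\overline Q_{[t',T]})\le C(t')\,r_n\qquad\text{whenever }t_n\le t'. \tag{23}$$

By the definition of $\tau$, there is $\hat v\in V_{ad}$ whose state $\hat y$ lies in $\mathcal K$ and differs from $\bar y$ somewhere in $\overline Q_{[0,t']}$. Let $h=h_{\hat v}$. By (19),

$$\hat y-\bar y=\hat S(h^-)-\hat S(h^+),\qquad\hat S=S_{\hat a,\hat b}.$$

In particular $h\not\equiv0$ on $\Sigma_{(0,t')}$. There are two cases.

*First case: $h^+\not\equiv0$ on $\Sigma_{(0,t')}$.* By Lemma 3.3, $S_n(h^+)\ge c>0$ on $\overline Q_{[t',T]}$, with $c$ independent of $n$. Since $S_n(h^+)\ge0$ everywhere, (22) gives (23).

*Second case: $h^+\equiv0$ on $\Sigma_{(0,t')}$.* Then $\hat S(h^+)=0$ on $\overline Q_{[0,t']}$. Hence $\hat y\ge\bar y$ there, and $\hat y\in\mathcal K_n$ whenever $t_n\le t'$. Also $h^-\not\equiv0$ on $\Sigma_{(0,t')}$, so Lemma 3.3 gives $\hat S(h^-)\ge2c>0$ on $\overline Q_{[t',T]}$. By Lemma 3.2, $\hat S(h^+)\le c+\kappa S_n(h^+)$, with $\kappa$ independent of $n$. Altogether,

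$$\hat y-\bar y\ \ge\ c\,\chi_{\overline Q_{[t',T]}}-\kappa\,S_n(h^+)\qquad\text{on }\overline Q .$$

Integrating against $\lambda_n$ and using (20) and (22), we obtain $c\,\lambda_n(\overline Q_{[t',T]})\le\kappa C_{\hat v}r_n$. The claim is proved.

**Step 4. Convergence of the multipliers.** Taking $t'=t_n$ in (23), we see that $r_n=0$ would imply $\lambda_n=0$. Hence $r_n>0$, and we rescale the multipliers so that $r_n=1$.

By (23) and a diagonal argument, there is a subsequence along which:

- $\nu_n\to\nu$, and $\mu_n\to\mu$ weakly star;
- $(a_n,b_n,\ell_n)\rightharpoonup(a,b,\ell)\in\mathcal A$;
- $\langle\lambda_n,z\rangle\to\int z\,d\lambda$ for every $z\in C(\overline Q)$ that vanishes on some $\overline Q_{[0,t']}$ with $t'>\tau$.

Here $\lambda$ is a nonnegative, locally finite measure on $\overline Q_{(\tau,T]}$.

Clearly $\nu\ge0$, and $\mu$ is normal to $\mathcal C$ at $\phi(\bar y)$. If $\mathcal C$ contains the ball with center $z_0$ and radius $\delta$, then $\delta\|\mu_n\|\le\langle\mu_n,\phi(\bar y)-z_0\rangle$. Thus $\mu=0$ implies $\|\mu_n\|\to0$, and so $\nu=1$. This proves (7). If (2) is absent, then $\mu=0$, and therefore $\nu=1$.

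Let $\zeta$ be as in (8). Then $\zeta\in\mathcal K_n$ for large $n$, and $(\zeta-\bar y)^-$ vanishes on $\overline Q_{[0,t']}$. By (20),

$$\int(\zeta-\bar y)^+d\lambda\le\liminf_n\int(\zeta-\bar y)^+d\lambda_n\le\lim_n\int(\zeta-\bar y)^-d\lambda_n=\int(\zeta-\bar y)^-d\lambda<\infty .$$

This proves (8).

**Step 5. Minimum condition.** Let $t'\in(\tau,T)$, and let $v\in V_{ad}$ equal $\bar v$ on $\Sigma_{(0,t')}$. Then $v\in\mathcal V_n$ for large $n$. The functions $S_n(h_v)$ vanish on $\overline Q_{[0,t']}$, and they converge uniformly to $S_{a,b}(h_v)$ by Lemma 3.1. Thanks to (23) we may pass to the limit in (21). Formula (16), applied to $m|_{\overline Q_{(t',T]}}$, then gives

$$\int_{\Sigma_{(t',T)}}p\,h_v\le\nu\,\Delta G(v).$$

This says that the integral of $H_\Sigma(\cdot,\bar y,v,p,\nu)-H_\Sigma(\cdot,\bar y,\bar v,p,\nu)$ over $\Sigma_{(t',T)}$ is nonnegative. By Lemma 4.2, (9) holds almost everywhere on $\Sigma_{(t',T)}$. Letting $t'\downarrow\tau$ completes the proof. $\square$

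### 5.2 Proof of Theorem 2.2.

Apply Theorem 4.1 with $\mathcal V=V_{ad}$, $\mathcal W=W_{ad}$ and $\mathcal B=(-\infty,\bar J)\times\operatorname{int}\mathcal C\times\operatorname{int}\mathcal K$. We obtain $(\nu,\mu,\lambda)\ne0$ with $\nu\ge0$, with $\mu$ normal to $\mathcal C$, and with $\lambda$ normal to $\mathcal K$. By (4), $\lambda\ge0$. Inequality (17) and formula (16) give the second part of (10) when $v=\bar v$. When $w=\bar w$ they give (9), by Lemma 4.2.

It remains to prove that $(\nu,\mu)\ne0$. Let $\hat y=y_{\hat v\hat w}$, and choose $\delta>0$ with $\hat y+2\delta\in\mathcal K$. Put $z=S_{a,b}(h_{\hat v}^+,\bar w-\hat w)$. By (19) and Lemma 3.2,

$$\bar y-\hat y\le S_{\hat a,\hat b}(h^+_{\hat v},\bar w-\hat w)\le\delta+\kappa z .$$

Inequality (17) for the pair $(\hat v^\downarrow,\hat w)$ gives $\langle\lambda,z\rangle\le C(\nu+\|\mu\|)$. Hence

$$2\delta\|\lambda\|\le\langle\lambda,\bar y-\hat y\rangle\le\delta\|\lambda\|+\kappa C(\nu+\|\mu\|).$$

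So $(\nu,\mu)=0$ would imply $\lambda=0$, which is impossible.

If (11) holds, we use instead the larger open convex set

$$\mathcal B=\{(j,z,y)\in X\mid j+r\operatorname{dist}(z,\mathcal C)<\bar J,\ y\in\operatorname{int}\mathcal K\}.$$

All the preceding conclusions remain valid. In addition, $\overline{\mathcal B}$ contains $(\bar J-r\|z\|_\infty,\phi(\bar y)+z,\bar y)$ for every $z\in C(\overline D)$. Hence $\|\mu\|\le r\nu$, so $\nu>0$, and we divide the multipliers by $\nu$. $\square$

**Remark 5.1.** Suppose that no admissible pair has its state in $\operatorname{int}\mathcal K$. Then Theorem 4.1 applies at every feasible pair, optimal or not, with $\mathcal B=\mathbb R\times C(\overline D)\times\operatorname{int}\mathcal K$. It gives (9) and (10) with $\nu=0$, $\mu=0$ and $\lambda\ne0$. The usual nonqualified principle thus excludes no feasible control in this situation, whereas Theorem 2.1 still applies.

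### 5.3 Proof of Theorem 2.3.

Let $(\hat v,\hat w)$ be admissible, with state $\hat y$ such that $\hat y+2\delta\in\mathcal K$ for some $\delta>0$. Let $(y,v,w)$ be feasible for $(P_\gamma)$, with $\gamma>0$ and $\|v\|_\sigma+\|w\|_\infty\le R$. By (4) and the closedness of $\mathcal K$, we have $y-\gamma\in\mathcal K$.

Put $h=g(\cdot,y,\hat v)-g(\cdot,y,v)$. We use the construction of Section 4 with $k=1$ and $(v_0,w_0)=(v,w)$. We take $w_1=\min(w,\hat w)$, and $v_1=\hat v$ on $\{h>0\}$, $v_1=v$ elsewhere. For $0<\theta\le1$, formula (15) gives

$$y-\hat y\le S_{\hat a,\hat b}(h^+,w-w_1),\qquad y-y_\theta=\theta\,S_{a_\theta,b_\theta}(h^+,w-w_1).$$

The potentials and the data are bounded independently of $(v,w)$, $\gamma$ and $\theta$. Hence there are constants $C$ and $\kappa\ge1$, also independent of them, such that

$$J_\theta\le J(y,v,w)+C\theta,\qquad y-\hat y\le\delta+\frac{\kappa}{\theta}\,(y-y_\theta).$$

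The second inequality comes from Lemma 3.2.

Let $\gamma\le\delta/\kappa$, and choose $\rho=\gamma/\delta$ and $\theta=\kappa\rho$. The second inequality becomes $y_\theta\le(1-\rho)y+\rho(\hat y+\delta)$, that is,

$$y_\theta+\rho\gamma\le(1-\rho)(y-\gamma)+\rho(\hat y+2\delta).$$

The right side belongs to $\mathcal K$. By (4), the states $y^n$ of Lemma 4.1 therefore lie in $\mathcal K$ for large $n$. It follows that

$$\inf(P)\le J_\theta\le J(y,v,w)+\frac{C\kappa}{\delta}\,\gamma .$$

We conclude by applying this inequality along the minimizing sequence given by (c). $\square$

### 5.4 Proof of Proposition 2.1.

Necessity is Theorem 2.1. Conversely, let $(\bar y,\bar v)$ satisfy its conclusions with $\nu=1$, and let $(y,v)$ be feasible. Write $S=S_{a,b}$, $h=h_v$ and $\delta G=G_2(\cdot,v)-G_2(\cdot,\bar v)$. Then $y-\bar y=-S(h)$. Since $y=\bar y$ on $\overline Q_{[0,\tau]}$, the weak formulation gives $h=0$ on $\Sigma_{(0,\tau)}$. By (i), $\delta G\ge0$ on that set. This settles the case $\tau=T$.

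Let $\tau<T$. Write $p=p^0+p^1$, where $p^0$ solves (6) on $(0,T)$ with $m=\ell$, and $p^1$ solves (6) on $(\tau,T)$ with $m=\lambda$. By (16), $p^1\ge0$ on $\Sigma_{(\tau,T)}$. Convexity and (16) give

$$J(y,v,\bar w)-\bar J\ge\langle\ell,y-\bar y\rangle+\int_\Sigma\delta G=\int_\Sigma(\delta G-p^0h)\ge\int_{\Sigma_{(\tau,T)}}(\delta G-p^0h).$$

By (9), $\delta G-p^0h\ge p^1h$ on $\Sigma_{(\tau,T)}$. In particular $p^1h^+$ is integrable there. Apply (16) to $h^\pm\chi_{\{t>t'\}}$ and let $t'\downarrow\tau$. Monotone convergence yields

$$\int_{\Sigma_{(\tau,T)}}p^1h^\pm=\int S(h^\pm)\,d\lambda .$$

On the support of $\lambda$ we have $y\le\psi=\bar y$, that is, $S(h^-)\le S(h^+)$. Hence $\int_{\Sigma_{(\tau,T)}}p^1h\ge0$, and $J(y,v,\bar w)\ge\bar J$. $\square$
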